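\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\reals{{\mathbb R}}
\newcommand\complexes{{\mathbb C}}
\newcommand\pp{{\mathbb P}}
\newcommand\ii{{\mathrm i}}
\newcommand\hh{{\mathsf h}}
\DeclareMathOperator{\tr}{tr}
\renewcommand\epsilon{\varepsilon}

\begin{document}
\title[The $j$th smallest distance of a code]{Spectral bounds on the $j$th
smallest distance of a code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral form of Delsarte's method bounds the smallest distance of a code
by means of a largest eigenvalue. We ask what it says about the subsequent
distances. We prove that in large dimension $n$, a binary or spherical code
whose rate exceeds the exponent of Delsarte's linear program at a given
distance by a fixed amount has $\Omega(n)$ distinct smaller distances. For
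binary codes just above this exponent, the Delsarte inequalities do not
guarantee even two. We also treat constant-weight codes and projective codes,
with the classical exponents, and point sets in Euclidean space.
\end{abstract}
\maketitle

\subsection*{1. Introduction.}
Let $C$ be a code of size $M$ in a metric space $X$, and let
$d_1<d_2<\cdots$ be the distinct distances between its points. Delsarte's
theory \cite{del73,dgs77} gives two kinds of bounds on $M$. The absolute bound
depends only on the number of the distances, and the linear programming bound
depends only on $d_1$. The classical asymptotic estimates of the second kind
are due to McEliece, Rodemich, Rumsey and Welch \cite{mrrw} for the Hamming
space $H_n=\{0,1\}^n$ and to Kabatiansky and Levenshtein \cite{kl78} for the
sphere $S^{n-1}$. Barg and Nogin \cite{bn06}, following Bachoc \cite{bac06},
derived them from the largest eigenvalue of the tridiagonal matrix $S_k$ that
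represents multiplication by the linear zonal polynomial $P_1$ on polynomials
of degree at most $k$. In 2026 both estimates were improved by attaching to
each point a subspace instead of a vector \cite{oai26}; see also
\cite{bar26,gjl26}. Salmon \cite{sal1,sal2} then found the exact exponents of
the binary and spherical programs and showed that constructions of this type
attain them.

The matrix $S_k$ has eigenvalues $\lambda_1>\dots>\lambda_{k+1}$, of which
\cite{bn06} uses only the first. It is shown there that a code somewhat larger
than the dimension $D_k$ of the space of harmonics of degree at most $k$
satisfies the case $j=1$ of the inequality
\begin{equation}\label{eq:q}
   P_1(d_j)\ge\lambda_j(S_k),
\end{equation}
where $P_1$ is written as a decreasing function of the distance. Does
\eqref{eq:q} hold for $j>1$? More generally, does the linear programming bound
survive if a code is allowed several distances of its own choice below the
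prescribed one?

In this paper we show that the exponent of the bound survives $o(n)$ such
distances. Fix a relative distance in $(0,1/2)$ for $H_n$, or an angle in
$(0,\pi/2)$ for $S^{n-1}$, and fix a rate above the exact exponent of
Delsarte's program. Then for some $\sigma>0$ and all large $n$, every code of
this rate has at least $\sigma n$ distinct smaller distances
(Theorems \ref{thm:bin} and \ref{thm:sph}). The order $n$ is best possible. It
follows that in these two spaces \eqref{eq:q} holds for all $j\le\sigma n$
when $M\ge D_k$, $k$ is a fixed multiple of $n$ (less than $n/2$ for $H_n$),
and $n$ is large. On the sphere, \eqref{eq:q} can fail for $j=k$. The result
is not a consequence of linear programming: a single additional distance can
raise the exponent of the binary program (Theorem \ref{thm:lp}).

The closest earlier results known to us are the following. Bukh \cite{buk16}
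for $j=1$, and Balla, Dr\"axler, Keevash and Sudakov \cite{bdks} for any fixed
$j$, proved that a spherical code with inner products in
$[-1,-\beta]\cup\{\alpha_1,\dots,\alpha_j\}$ has $O(n^j)$ points if $\beta>0$
is fixed. There the interval by itself admits only codes of bounded size,
whereas ours admits exponentially large ones. Mehra \cite[Theorem 11.6]{meh26}
proved that a lattice of covolume one has $\Omega(n)$ distinct squared lengths
not exceeding $(2+\epsilon)\rho_n^2$, where $\rho_n$ is the radius of a ball
of unit volume. Theorem \ref{thm:euc} lowers the constant $2$ to the
Cohn--Elkies value $2e/\pi=1.73\ldots$, and it applies to all point sets of
density one.

Our proof studies multiplication by $P_1$ on matrices indexed by the code,
measured in a Schatten $p$-norm with $p<2$. We show that this operator expands
some positive matrix strictly faster than it does for $p=2$, and that this is
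impossible if the top of its spectrum has few points. The dependence of
$L^p$ spectra on $p$ is familiar for manifolds and groups of exponential
growth \cite{stu93,sw20}, and we borrow this point of view.

\subsection*{2. A bound on the code size}
Throughout, $X$ is a subset of one of the following spaces, each of which is
equipped with a kernel $g$:
\[
\begin{array}{ll}
 H_n, & g(x,y)=1-d(x,y)/n;\\[1pt]
 S^{n-1}, & g(x,y)=(1+(x,y))/2;\\[1pt]
 \pp L^{n-1},\ L=\reals,\complexes,\mathbb H,\qquad & g(x,y)=|(x,y)|^2;\\[1pt]
 \text{the unit ball of }\reals^n, & g(x,y)=e^{-\|x-y\|^2}.
\end{array}
\]
In every case $g$ is positive semidefinite, takes values in $[0,1]$, equals
$1$ on the diagonal, and decreases strictly with the distance. In particular,
$\sqrt{1-g}$ is a metric. For matrices or kernels, $A\preceq B$ means that
$B-A$ is positive semidefinite. All logarithms are natural.

Put $N=4n$. The dimension enters our argument through two properties. First,
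there is a map $x\mapsto z_x$ into the unit ball of $\reals^N$ such that
\begin{equation}\label{eq:dim}
    g(x,y)\preceq \exp\bigl(3+3(z_x,z_y)\bigr).
\end{equation}
For $H_n$ and $S^{n-1}$ this is clear, since $g=(1+(z_x,z_y))/2$ for suitable
unit vectors $z_x$. In the projective case let $z_x$ be a unit vector on the
line $x$, and let $q=\dim_\reals L$. The real orthogonal projection $E_x$ on
this line is a sum of $q$ conjugates of $z_xz_x^t$ by fixed orthogonal
matrices, and $\tr E_xE_y=q\,g(x,y)$. Hence $g\preceq q(z_x,z_y)^2$. For the
ball, the Cauchy--Schwarz inequality applied to the exponential series gives
$e^{-a}e^{-a'}\preceq e^{1+aa'}$ as kernels on $\reals$. Taking $a=\|x\|^2$
and $a'=\|y\|^2$, we get \eqref{eq:dim} with
$z_x=(\sqrt2\,x,\|x\|^2)/\sqrt3$.

Second, a set $Y\subset X$ with at most $j$ distinct nonzero distances
satisfies
\begin{equation}\label{eq:abs}
     |Y|\le\binom{N+2j}{2j}.
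\end{equation}
This is the usual polynomial argument \cite{koo76}. The distance from $x$ to
$y$ is in one-to-one correspondence with the value of a polynomial of degree
at most $2$ in the real coordinates of $y$. So for each $x\in Y$ some
polynomial of degree at most $2j$ vanishes on $Y\setminus\{x\}$ but not at
$x$, and these polynomials are linearly independent.

A \emph{$(\lambda,D)$-certificate} on $X$ is a family of orthogonal
projections $\Pi_x$, $x\in X$, of a common rank $r\ge1$ in a space of
dimension at most $rD$, such that
\begin{equation}\label{eq:cert}
   \sum_{x,y\in C}(g(x,y)-\lambda)\tr \Pi_x\Pi_y\ge0
\end{equation}
for every finite multiset $C$ in $X$. It remains a certificate if $\lambda$ is
decreased. This is the structure that underlies the bounds of \cite{oai26}.

The method of \cite{bn06} corresponds to $r=1$. Let $X$ be a Hamming, Johnson
or projective space or a sphere, and let $p_i$ be its orthonormal zonal
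polynomials. Let $f=\sum_{i\le k}f_ip_i$ be the Perron eigenvector of $S_k$.
Up to a factor, $f$ is the Gram kernel of a family of unit vectors in
dimension $D_k$. Moreover, $(P_1-\lambda_1(S_k))f$ is a nonnegative multiple
of $p_{k+1}$, so the kernel $(P_1-\lambda_1(S_k))f^2$ is positive
semidefinite. Since $g$ is an increasing affine function of $P_1$, we obtain a
$(\lambda,D_k)$-certificate, where $\lambda$ is the value of $g$ at which
$P_1=\lambda_1(S_k)$. We call it the \emph{Perron certificate}.

A certificate shows that a code much larger than $D$ has one value of $g$ in
$(t,1)$, for any fixed $t<\lambda$. Our main result is that it has linearly
many.

\begin{theorem}\label{thm:main}
Let $0<t<\lambda<1$ and $\epsilon>0$. There are $\sigma>0$ and $n_0$,
depending only on these numbers, with the following property. If $n\ge n_0$,
the set $X$ has a $(\lambda,D)$-certificate, and $C\subset X$ is a code of
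size $M\ge e^{\epsilon n}D$, then $g$ takes at least $\sigma n$ distinct
values in $(t,1)$ on $C\times C$.
\end{theorem}

The rest of this section is devoted to the proof. We write $A\circ B$ for the
entrywise product, $A^{\circ m}$ for the entrywise power, and $F[A]$ for the
matrix $(F(A_{uv}))$. The Schatten norm $\|A\|_p$ is the $\ell^p$ norm of the
sequence of singular values. The standard facts that we need are listed in the
next lemma.

\begin{lemma}\label{lem:std}
(a) If $A,B\succeq0$, then $A\circ B\succeq0$. If in addition $A$ is positive
definite and $B$ has a positive diagonal, then $A\circ B$ is positive definite.

(b) If $G\succeq0$ has unit diagonal, then $\|G\circ A\|_p\le\|A\|_p$ for all
$A$ and $1\le p\le\infty$.

(c) If $1/p+1/p'=1$, then $|\tr AB|\le\|A\|_p\|B\|_{p'}$.

(d) Let $\Phi(\zeta)$ be an entire matrix function, bounded for
$0\le\operatorname{Re}\zeta\le1$. If $0\le\theta\le1$,
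$1\le p_0,p_1\le\infty$ and $1/p=(1-\theta)/p_0+\theta/p_1$, then
\[
 \|\Phi(\theta)\|_p\le\sup_{y\in\reals}\|\Phi(\ii y)\|_{p_0}^{1-\theta}\;
        \sup_{y\in\reals}\|\Phi(1+\ii y)\|_{p_1}^{\theta}.
\]
\end{lemma}

For (a)--(c) see \cite{bha97,bha07}. Part (d) is the three-lines theorem for
Schatten norms; see, e.g., \cite{bei13}.

The following inequality lets us pass from one multiplication to many. It is
an analog for $p$-norms of the concavity of entropy along a random walk
\cite{kv83}. The operator $\Phi$ in its proof is of the kind used in the
theory of quantum recovery maps \cite{wil15}.

\begin{lemma}\label{lem:convex}
If $A,B\succeq0$ and $1<p\le2$, then
$\|A\circ B\|_p^2\le\|A\|_p\,\|A\circ B\circ B\|_p$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the Gram matrices of vectors $a_u\in E_0$ and $b_u\in E$,
where $E_0$ and $E$ are finite-dimensional. For $i=0,1,2$ the operator
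\[
   T_i=\sum_u a_ua_u^*\otimes(b_ub_u^*)^{\otimes i}
\]
has the same nonzero eigenvalues as $A\circ B^{\circ i}$.

Put $\theta=1-1/p\in(0,1/2]$. Let $\omega$ be a positive definite operator of
trace $1$ on $E_0\otimes E$, and let $\omega_0$ be its partial trace over $E$.
On $E_0\otimes E\otimes E$, let $\omega_1$ denote $\omega$ acting on $E_0$ and
the first copy of $E$, and let $\omega_2$ denote $\omega$ acting on $E_0$ and
the second copy. Consider
\[
     \Phi(\zeta)=\omega_1^{\zeta}\,\omega_0^{-\zeta}\,\omega_2^{\zeta}.
\]
This operator is unitary for $\operatorname{Re}\zeta=0$. For
$\operatorname{Re}\zeta=1/2$, tracing out the first copy of $E$ gives
\[
 \|\Phi(\zeta)\|_2^2
  =\tr\bigl(\omega_2\,\omega_0^{-\bar\zeta}\omega_1\omega_0^{-\zeta}\bigr)
  =\tr\bigl(\omega\,\omega_0^{-\bar\zeta}\omega_0\,\omega_0^{-\zeta}\bigr)=1.
\]
By Lemma \ref{lem:std}(d), applied to $\Phi(\zeta/2)$, we have
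$\|\Phi(\theta)\|_{1/\theta}\le1$.

Define operators on $E_0$ by
$Y_u=(I\otimes b_u^*)\,\omega^\theta(I\otimes b_u)$. Then
\[
  \tr T_1\omega^\theta=\sum_u a_u^*Y_ua_u,\qquad
  \tr T_2\Phi(\theta)=\sum_u a_u^*Y_u\omega_0^{-\theta}Y_ua_u.
\]
The Cauchy--Schwarz inequality for the vectors $\omega_0^{\theta/2}a_u$ and
$\omega_0^{-\theta/2}Y_ua_u$, followed by Lemma \ref{lem:std}(c), yields
\[
 (\tr T_1\omega^\theta)^2\le
   \tr (T_0\omega_0^\theta)\,\tr (T_2\Phi(\theta))\le\|T_0\|_p\|T_2\|_p.
\]
We may assume that $T_1\ne0$. As $\omega\to T_1^p/\tr T_1^p$, the left-hand
side tends to $\|T_1\|_p^2$.
\end{proof}

From now on $G=(g(x_u,x_v))$ is the matrix of a finite family of points
$x_u\in X$, with repetitions allowed, and $Z=((z_{x_u},z_{x_v}))$. To a
nonzero matrix $W$ of the same size we associate the probability measure
\[
    \nu_W=\|W\|_2^{-2}\sum_{u,v}|W_{uv}|^2\,\delta_{G_{uv}}
\]
on $[0,1]$. It is the spectral measure of $W$ for the self-adjoint operator
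$A\mapsto G\circ A$, whose eigenvalues are the entries of $G$.

\begin{lemma}\label{lem:gain}
Let $V$ be positive definite with $\|V\|_2=1$, and let $\rho=\int x\,d\nu_V$.

(a) For every real $y$ and every integer $m\ge0$ we have
$\int x^m d\nu_{V^{1+\ii y}}\le\int x^m d\nu_V$.

(b) Suppose that $G\circ V^{-1}\preceq KV^{-1}$. If $0<\theta<1$ and
$p=2/(1+\theta)$, then
\[
    \|G\circ V^{1+\theta}\|_p\ge\rho+4\theta^2(1-\rho)^2/K.
\]
\end{lemma}

\begin{proof}
Since $G^{\circ m}$ is a real Gram matrix, there are real diagonal matrices
$X_a$ such that $G^{\circ m}\circ A=\sum_aX_aAX_a$ for all $A$. Let $e_k$ be
orthonormal eigenvectors of $V$ with eigenvalues $v_k$. Then
\[
 \varphi_m(\zeta):=\tr\bigl(V^{1-\zeta}(G^{\circ m}\circ V^{1+\zeta})\bigr)
  =\sum_{a,k,l}|e_k^*X_ae_l|^2\,v_kv_l\,(v_l/v_k)^\zeta
  =\int\cosh(\zeta w)\,d\pi_m(w)
\]
for a finite positive measure $\pi_m$ on $\reals$, because the coefficients
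are symmetric in $k$ and $l$. Part (a) is the inequality
$\varphi_m(\ii y)\le\varphi_m(0)$.

For (b) take $m=1$ and drop the subscript. We have $\varphi(0)=\rho$ and
$\varphi(1)=\tr V^2=1$. By the assumption,
$\varphi(2)=\varphi(-2)\le K\tr V^2=K$, and so $\int\sinh^2w\,d\pi\le K/2$.
Since $\cosh w-1=\sinh w\tanh(w/2)\le \frac12|w\sinh w|$, the Cauchy--Schwarz
inequality gives
\[
   (1-\rho)^2=\Bigl(\int(\cosh w-1)\,d\pi\Bigr)^2\le\frac K8\int w^2d\pi.
\]
Therefore
$\varphi(\theta)\ge\rho+\frac{\theta^2}2\int w^2d\pi
\ge\rho+4\theta^2(1-\rho)^2/K$. Finally,
$\varphi(\theta)\le\|G\circ V^{1+\theta}\|_p$ by Lemma \ref{lem:std}(c),
because $\|V^{1-\theta}\|_{2/(1-\theta)}=1$.
\end{proof}

The assumption of part (b) can be arranged with $K$ independent of the
dimension.

\begin{lemma}\label{lem:reg}
Let $0<\eta<1$, $B_{uv}=(1-\eta Z_{uv})^{-N}$ and $K=e^{3+3/\eta}$. For every
positive definite $W$, the matrix $V=B\circ W$ is positive definite and
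satisfies $G\circ V^{-1}\preceq KV^{-1}$.
\end{lemma}

\begin{proof}
Let $Y_a$, $1\le a\le N$, be the diagonal matrix formed by the $a$th
coordinates of the vectors $z_{x_u}$. In multi-index notation, the binomial
series gives
\[
  V=\sum_\alpha c_\alpha Y^\alpha WY^\alpha,\qquad
  c_\alpha=\eta^{|\alpha|}\,\frac{N(N+1)\cdots(N+|\alpha|-1)}{\alpha!}.
\]
In particular $V\succeq W$. Let $\alpha+a$ denote $\alpha$ with its $a$th
entry increased by one. Then
\[
  \sum_a\frac{c_\alpha}{c_{\alpha+a}}
     =\sum_a\frac{\alpha_a+1}{\eta(N+|\alpha|)}=\frac1\eta.
\]
So for any vectors $\xi_1,\dots,\xi_N$, by the Cauchy--Schwarz inequality,
\begin{align*}
 \Bigl\|V^{1/2}\sum_aY_a\xi_a\Bigr\|^2
  &=\sum_\alpha c_\alpha\Bigl\|\sum_aW^{1/2}Y^{\alpha+a}\xi_a\Bigr\|^2\\
  &\le\frac1\eta\sum_{\alpha,a}c_{\alpha+a}\|W^{1/2}Y^{\alpha+a}\xi_a\|^2
   \le\frac1\eta\sum_a\|V^{1/2}\xi_a\|^2.
\end{align*}
Thus the block row $(V^{1/2}Y_aV^{-1/2})_a$ has norm at most $\eta^{-1/2}$.
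Multiplying it by its adjoint, we obtain
\[
   Z\circ V^{-1}=\sum_aY_aV^{-1}Y_a\preceq\eta^{-1}V^{-1}.
\]
By Lemma \ref{lem:std}(a) this iterates to
$Z^{\circ m}\circ V^{-1}\preceq\eta^{-m}V^{-1}$. The claim follows from
\eqref{eq:dim} upon summing the exponential series.
\end{proof}

We now prove the matrix form of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:matrix}
Let $0<t<\lambda<1$, $0<b<1$ and $\gamma>0$. There is $\sigma>0$ such that the
following holds for all $N$ that are large in terms of these four numbers.
Suppose that the entries of $G$ lie in $[0,b]\cup\{1\}$, and that some nonzero
$W\succeq0$ satisfies
\[
   \int x\,d\nu_W\ge\lambda,\qquad \nu_W(\{1\})\le e^{-\gamma N}.
\]
Then $G$ has at least $\sigma N$ distinct entries in $(t,1)$.
\end{theorem}

\begin{proof}
We first fix constants that do not depend on $N$. Put $\mu=\sqrt{t\lambda}$
and $c=\gamma/(8\log(1/t))$. Choose $\eta\in(0,1)$ so small that
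\[
  \beta:=2\log\frac{1+\eta}{1-\eta}\le
      \min\Bigl(\frac\gamma8,\;c\log\frac\lambda\mu\Bigr),
\]
and take $B$ and $K$ from Lemma \ref{lem:reg}. Define $\theta\in(0,1)$,
$p\in(1,2)$, $\kappa\in(0,1)$ and $T$ by
\[
  t^{1-\theta}=\mu,\qquad p=\frac2{1+\theta},\qquad
  e^{4\kappa}=1+\frac{\theta^2(1-b)^2}K,\qquad
  T=\Bigl\lceil\frac{\log(1/\mu)}\kappa\Bigr\rceil.
\]
The integers
\[
   s_0=\lfloor cN\rfloor,\qquad \ell=\lfloor s_0/T\rfloor,\qquad
   m=\lfloor\kappa\ell/\log(1/t)\rfloor
\]
grow linearly with $N$. Adding a small multiple of $I$ to $W$ adds weight only
at the point $1$. So we may assume that $W$ is positive definite, at the price
of the weaker bound $\nu_W(\{1\})\le2e^{-\gamma N}$.

\smallskip
\emph{Step 1: choice of a matrix.} The entries of $B$ lie between
$(1+\eta)^{-N}$ and $(1-\eta)^{-N}$. Hence
\[
   e^{-\beta N}\nu_W\le\nu_{B\circ W}\le e^{\beta N}\nu_W.
\]
By Jensen's inequality, the moments $M_i$ of $\nu_{B\circ W}$ satisfy
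$M_i\ge e^{-\beta N}\lambda^i$. The ratios $r_i=M_{i+1}/M_i\le1$ are
nondecreasing, so $r_i\ge M_i^{1/i}\ge\mu$ for $i\ge cN$. For large $N$ this
includes all $i\ge2s_0$.

Let $W_s=B\circ G^{\circ s}\circ W$, where $s_0\le s\le2s_0$. Then
$d\nu_{W_s}=x^{2s}d\nu_{B\circ W}/M_{2s}$. This measure has mean $r_{2s}$, and
for large $N$
\[
  \nu_{W_s}(\{1\})\le2e^{(2\beta-\gamma)N}\lambda^{-4s_0}
     \le2e^{-\gamma N/4}\le\tfrac12 .
\]
Therefore $\mu\le r_{2s}\le(1+b)/2$.

The product of the $T$ ratios $r_{2s+2\ell}/r_{2s}$, $s=s_0+i\ell$,
$0\le i<T$, is at most $1/\mu$. So one of them is at most $e^\kappa$. For this
$s$ put
\[
   V=W_s/\|W_s\|_2,\qquad \rho=r_{2s},\qquad a=e^{2\kappa}\rho,\qquad
   A=V^{1+\theta}.
\]
Note that $\|A\|_p=1$ and
$\int x^{2\ell}d\nu_V=r_{2s}\cdots r_{2s+2\ell-1}\le(e^\kappa\rho)^{2\ell}$.
By Lemma \ref{lem:gain}(a) and Markov's inequality,
\begin{equation}\label{eq:tail}
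  \nu_{V^{1+\ii y}}(\{x>a\})\le e^{-2\kappa\ell}\le t^{2m}
  \qquad(y\in\reals).
\end{equation}

\emph{Step 2: a lower bound.} Lemma \ref{lem:reg}, applied to
$G^{\circ s}\circ W$, shows that $V$ satisfies the assumption of
Lemma \ref{lem:gain}(b). Since $1-\rho\ge(1-b)/2$ and $\rho\le1$, we get
\[
   \|G\circ A\|_p\ge\rho+\theta^2(1-b)^2/K\ge e^{4\kappa}\rho=e^{2\kappa}a.
\]
In particular $a<1$ by Lemma \ref{lem:std}(b). The sequence
$\|G^{\circ i}\circ A\|_p$, $i\ge0$, starts at $1$ and is log-convex by
Lemma \ref{lem:convex}. Hence
\begin{equation}\label{eq:lower}
     \|G^{\circ m}\circ A\|_p\ge e^{2\kappa m}a^m.
\end{equation}

\emph{Step 3: an upper bound.} Let $\alpha_1,\dots,\alpha_j$ be the distinct
entries of $G$ in $(t,a]$, where $j\ge0$. We may assume that $j\le m$, since
otherwise we are done. Put $Q_r(x)=\prod_{i\le r}(x-\alpha_i)$. By
Lemma \ref{lem:std}(b), entrywise multiplication by $Q_r[G]$ has norm at most
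$2^r$ in every Schatten norm.

Consider $F_i(x)=x^iQ_j(x)$ with $0\le i\le m$. On the entries of $G$, the
modulus of $F_i$ is at most $t^i$ in $[0,t]$, is zero in $(t,a]$, and is at
most $1$ in $(a,1]$. So for real $y$, using \eqref{eq:tail} for the first
inequality,
\[
  \|F_i[G]\circ V^{1+\ii y}\|_2^2\le t^{2i}+t^{2m}\le2t^{2i},\qquad
  \|F_i[G]\circ V^{2+\ii y}\|_1\le2^j.
\]
Lemma \ref{lem:std}(d), applied to $F_i[G]\circ V^{1+\zeta}$, now gives
\begin{equation}\label{eq:int}
  \|F_i[G]\circ A\|_p\le2^{j+1}t^{(1-\theta)i}=2^{j+1}\mu^i\le2^{j+1}a^i.
\end{equation}

Let $\hh_q$ be the complete homogeneous symmetric polynomial of degree $q$.
Newton's interpolation formula with remainder reads
\[
  x^m=\sum_{r=0}^{j-1}\hh_{m-r}(\alpha_1,\dots,\alpha_{r+1})\,Q_r(x)
      +\hh_{m-j}(\alpha_1,\dots,\alpha_j,x)\,Q_j(x).
\]
The last term is a combination of $F_0,\dots,F_{m-j}$ with nonnegative
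coefficients. By \eqref{eq:int}, it contributes at most
$2^{j+1}\hh_{m-j}(\alpha_1,\dots,\alpha_j,a)$ to $\|G^{\circ m}\circ A\|_p$.
The value of $\hh_{m-r}$ at $r+1$ numbers in $[0,a]$ is at most
$\binom mr a^{m-r}$. Consequently,
\[
  \|G^{\circ m}\circ A\|_p\le2\sum_{r=0}^j\binom mr2^ra^{m-r}
   \le2a^m\Bigl(\frac2{\mu\kappa}\Bigr)^j\sum_{r=0}^m\binom mr\kappa^r
   \le2a^m\Bigl(\frac2{\mu\kappa}\Bigr)^je^{\kappa m}.
\]
Comparing this with \eqref{eq:lower}, we obtain
\[
     j\ge\frac{\kappa m-\log2}{\log(2/(\mu\kappa))},
\]
which grows linearly with $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $g$ takes $j$ values in $(t,1)$ on $C\times C$. There is
$\sigma_1=\sigma_1(\epsilon)>0$ such that
$\binom{N+2j}{2j}\le e^{\epsilon n/2}$ whenever $j\le\sigma_1n$, and we may
assume that $j$ is in this range.

Put $b=(3+t)/4$. For $x\in C$, any two points of the set
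$\{y\in C: g(x,y)>b\}$ satisfy $g>t$, by the triangle inequality for
$\sqrt{1-g}$. By \eqref{eq:abs} this set has at most $e^{\epsilon n/2}$
points. A greedy choice therefore gives a subcode $C'$ of size
$M'\ge e^{\epsilon n/2}D$ whose distinct points satisfy $g\le b$.

For each $x\in C'$ choose an orthonormal basis of the range of $\Pi_x$. Let
$W$ be the Gram matrix of these $rM'$ vectors, and form $G$ by repeating each
point of $C'$ $r$ times. The block of $W$ indexed by $x,y$ has squared
$2$-norm $\tr\Pi_x\Pi_y$. So \eqref{eq:cert} says that
$\int x\,d\nu_W\ge\lambda$. Further, $W$ has trace $rM'$ and rank at most
$rD$, whence $\|W\|_2^2\ge rM'^2/D$ and
\[
   \nu_W(\{1\})=\frac{rM'}{\|W\|_2^2}\le\frac D{M'}\le e^{-\epsilon N/8}.
\]
It remains to apply Theorem \ref{thm:matrix} with $\gamma=\epsilon/8$.
\end{proof}

{\em Remark 1.} The constant $\sigma$ is effective but very small. Nothing is
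assumed about the position of the distances: they may depend on $n$ and be
arbitrarily close to each other.

\subsection*{3. Examples}
We now insert known certificates into Theorem \ref{thm:main}. Below,
\[
 h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau),\qquad
 \tilde h(\tau)=(1+\tau)\log(1+\tau)-\tau\log\tau.
\]
In each statement, $\sigma$ and the threshold for $n$ depend only on the fixed
parameters.

\subsubsection*{\bf 3.1. \em Binary codes}
For $0<\delta<1/2$, let $e^{R_H(\delta)n+o(n)}$ be the optimum of Delsarte's
program for length $n$ and distance $\lceil\delta n\rceil$. The exponent
$R_H(\delta)$ exists and is given by elliptic integrals
\cite[Theorem 1.1]{sal2}. We use two known facts about it.

\smallskip
(H1) For every $R>R_H(\delta)$ there is $\lambda>1-\delta$ such that $H_n$ has
a $(\lambda,e^{Rn})$-certificate for all large $n$.

(H2) $R_H(\delta)<h(1/2-\sqrt{\delta(1-\delta)})$.

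\smallskip\noindent
The certificates in (H1) are constructed in
\cite[Theorems 2.11 and 2.20]{sal1}, and their optimality is
\cite[Theorem 1.1 and Remark 1.2]{sal2}. (In \cite{sal1} they appear as
positive matrix kernels $U_x^*U_y$ whose diagonal blocks are projections. Take
$\Pi_x=U_xU_x^*$; then \eqref{eq:cert} follows from formula (2.35) there.)
Fact (H2) is from \cite[Chapter 2]{oai26}.

Here $P_1(d)=n-2d$ and $D_k=\sum_{i\le k}\binom ni$. The matrix $S_k$ has zero
diagonal and off-diagonal entries $\sqrt{(i+1)(n-i)}$, $0\le i<k$.

\begin{theorem}\label{thm:bin}
(a) Let $0<\delta<1/2$ and $R>R_H(\delta)$. There is $\sigma>0$ such that, for
large $n$, every code in $H_n$ of size $M\ge e^{Rn}$ has at least $\sigma n$
distinct distances smaller than $\delta n$.

(b) Let $0<\tau<1/2$ and $k=\lfloor\tau n\rfloor$. There is $\sigma>0$ such
that, for large $n$, every code in $H_n$ of size $M\ge D_k$ satisfies
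\[
    n-2d_j>\lambda_1(S_k)\ge\lambda_j(S_k)\qquad(1\le j\le\sigma n).
\]
\end{theorem}

\begin{proof}
For (a), apply (H1) with a rate strictly between $R_H(\delta)$ and $R$, and
use Theorem \ref{thm:main} with $t=1-\delta$.

For (b), let $\delta=1/2-\sqrt{\tau(1-\tau)}$. Then $D_k=e^{h(\tau)n+o(n)}$,
and $\lambda_1(S_k)/n\to1-2\delta$ by \cite[Section 3.1]{bn06}. By (H2) we can
apply (H1) with some $R<h(\tau)$. Now use Theorem \ref{thm:main} with $t$
strictly between $1-\delta$ and $\lambda$.
\end{proof}

For instance, $R_H(1/2-1/\pi)=\frac12\log2$ and $R_H$ is smaller to the right
of this point \cite{sal1}. So a code with $2^{n/2}$ words has $\Omega(n)$
distinct distances below $0.1817n$. Delsarte's program, applied to the set of
allowed distances, does not give such statements.

\begin{theorem}\label{thm:lp}
For every $0<\delta<1/2$ there are $c>0$ and integers $w=w(n)<\delta n$ such
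that, for large $n$, Delsarte's program for binary codes with distances in
$\{w\}\cup[\delta n,n]$ has optimum at least $e^{(R_H(\delta)+c)n}$.
\end{theorem}

\begin{proof}
The optimum is the largest sum $\sum_x\phi(x)$ over the functions $\phi\ge0$
on $\mathbb F_2^n$ that have $\phi(0)=1$, have a nonnegative Fourier
transform, and vanish on the forbidden weights. Let $w\sim\omega n$ be even,
where $0<\omega<\delta$. Put $d=\lceil\delta n\rceil+w$ and
$n'=\lceil d/\delta\rceil$.

Take an optimal function for length $n'$ and distance
$\lceil\delta n'\rceil\ge d$, and restrict it to $\mathbb F_2^n$. The
restriction $\phi$ is feasible for distance $d$. By Poisson summation, its sum
is at least $2^{n-n'}e^{R_H(\delta)n+o(n)}$.

The Krawtchouk polynomial of degree $w$ equals $\det((n-2x)I-S_{w-1})/w!$, and
the eigenvalues of $S_{w-1}$ have modulus at most $2\sqrt{wn}$. As $w$ is
even, this polynomial is everywhere at least $-1/u$, where
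$u=w!/(4\sqrt{wn})^w$. Let $\psi$ equal $1$ at the origin, $u$ on the vectors
of weight $w$, and $0$ elsewhere. Then $\psi$ has a nonnegative Fourier
transform.

The convolution $\phi*\psi$ is feasible for the distances
$\{w\}\cup[\delta n,n]$. Its sum exceeds that of $\phi$ by a factor of at
least $u\binom nw\ge((n-w)/(4\sqrt{wn}))^w$. The resulting exponent is at least
\[
  R_H(\delta)+\omega\Bigl(\log\frac{1-\omega}{4\sqrt\omega}
       -\frac{\log2}\delta\Bigr),
\]
which is greater than $R_H(\delta)$ for small $\omega$.
\end{proof}

\subsubsection*{\bf 3.2. \em Constant-weight codes}
Let $X=J^{n,w}\subset H_n$ be the set of words of weight
$w=\lfloor\omega n\rfloor$, with the Hamming distance.

\begin{theorem}
Let $0<\tau<\omega\le1/2$, $R>h(\tau)$ and
\[
  \delta>\delta_0:=\frac{(\omega-\tau)(1-\omega-\tau)}{1+2\sqrt{\tau(1-\tau)}}.
\]
There is $\sigma>0$ such that, for large $n$, every code in $J^{n,w}$ of size
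$M\ge e^{Rn}$ has at least $\sigma n$ distinct distances smaller than
$2\delta n$.
\end{theorem}

\begin{proof}
By \cite[Section 3.2]{bn06}, the Perron certificate with
$k=\lfloor\tau n\rfloor$ has $D_k=\binom nk$ and $\lambda\to1-2\delta_0>0$.
Apply Theorem \ref{thm:main} with a positive $t$ strictly between $1-2\delta$
and $1-2\delta_0$.
\end{proof}

\subsubsection*{\bf 3.3. \em Spherical codes}
For $0<s<1$, let $e^{R_S(s)n+o(n)}$ be the optimum of Delsarte's program for
codes in $S^{n-1}$ with inner products at most $s$. The facts that we need are
the following.

\smallskip
(S1) For every $R>R_S(s)$ there is $s'>s$ such that $S^{n-1}$ has a
$((1+s')/2,e^{Rn})$-certificate for all large $n$.

(S2) $R_S(s)<\tilde h(\tau)$ if $s=2\sqrt{\tau(1+\tau)}/(1+2\tau)$.

(S3) $R_S(s)=\frac12\log\frac e{\pi(1-s)}+o(1)$ as $s\to1$.

\smallskip\noindent
The certificates in (S1) and the inequality (S2) are from
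\cite[Chapter 2]{oai26}. The optimality of these certificates and (S3) are
from \cite[Theorem 1.1, Remark 1.3 and Section 5]{sal2}.

Here $P_1$ is the inner product. We write $s_1>s_2>\cdots$ for the inner
products of distinct code points. By \cite[Section 3.3]{bn06}, $S_k$ has zero
diagonal and off-diagonal entries
\[
 a_i=\sqrt{\frac{(n+i-2)(i+1)}{(n+2i)(n+2i-2)}}\le\sqrt{\frac{i+1}n}
 \qquad(0\le i<k).
\]
For $k=\lfloor\tau n\rfloor$ we have $D_k=e^{\tilde h(\tau)n+o(n)}$ and
$\lambda_1(S_k)\to2\sqrt{\tau(1+\tau)}/(1+2\tau)$.

\begin{theorem}\label{thm:sph}
(a) Let $0<s<1$ and $R>R_S(s)$. There is $\sigma>0$ such that, for large $n$,
every code in $S^{n-1}$ of size $M\ge e^{Rn}$ has at least $\sigma n$ distinct
inner products in $(s,1)$.

(b) Let $\tau>0$ and $k=\lfloor\tau n\rfloor$. There is $\sigma>0$ such that,
for large $n$, every code in $S^{n-1}$ of size $M\ge D_k$ satisfies
$s_j>\lambda_1(S_k)\ge\lambda_j(S_k)$ for $1\le j\le\sigma n$.
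\end{theorem}

\begin{proof}
For (a), apply (S1) with a rate strictly between $R_S(s)$ and $R$, and use
Theorem \ref{thm:main} with $t=(1+s)/2$. For (b), let $s=\lim\lambda_1(S_k)$.
By (S2) we can apply (S1) with some $R<\tilde h(\tau)$. Then take $t$ strictly
between $(1+s)/2$ and $(1+s')/2$.
\end{proof}

{\em Remark 2.} Inequality \eqref{eq:q} does not extend to the whole spectrum.
Let $w=\lfloor\omega n\rfloor$, and let $C$ consist of all the vectors with
$w$ coordinates equal to $\pm w^{-1/2}$ and the others equal to zero. Then
$M=2^w\binom nw$ and $s_j=1-j/w$ for $j\le2w$. Take $k=\lfloor\tau n\rfloor$
with $\tau=(1+3\sqrt\omega)\omega$. As $\omega\to0$,
\[
  \lim_{n\to\infty}\frac1n\log\frac M{D_k}
   =\omega\log2+h(\omega)-\tilde h(\tau)
   =\omega\log2+O\Bigl(\omega^{3/2}\log\frac1\omega\Bigr).
\]
So $M>D_k$ for small fixed $\omega$ and large $n$. However,
$s_k\to-3\sqrt\omega<-2\sqrt\tau$, while all the eigenvalues of $S_k$ are at
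least $-2\sqrt\tau$.

{\em Remark 3.} The order $n$ in Theorem \ref{thm:sph}(a) is best possible at
every rate. For a fixed integer $q$, at least $q^n/(q^2n)$ points of
$\{1,\dots,q\}^n$ have the same norm, and they determine at most $q^2n$ inner
products.

\subsubsection*{\bf 3.4. \em Codes in projective spaces}
Let $X=\pp L^{n-1}$ and $q=\dim_\reals L$.

\begin{theorem}
Let $0<s<1$, $\tau=\frac12((1-s^2)^{-1/2}-1)$ and $R>q\tilde h(\tau)$. There
is $\sigma>0$ such that, for large $n$, the quantity $|(x,y)|$ takes at least
$\sigma n$ distinct values in $(s,1)$ on every code in $\pp L^{n-1}$ of size
$M\ge e^{Rn}$.
\end{theorem}

\begin{proof}
Choose $\tau'>\tau$ with $q\tilde h(\tau')<R$, and let
$k=\lfloor\tau'qn/2\rfloor$. The Perron certificate has
$D_k=e^{q\tilde h(\tau')n+o(n)}$ and
$\lambda\to4\tau'(1+\tau')/(1+2\tau')^2>s^2$; see \cite{kl78} and
\cite[Section 3.4]{bn06}. Apply Theorem \ref{thm:main} with $t=s^2$.
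\end{proof}

\subsubsection*{\bf 3.5. \em Point sets in Euclidean space}
The upper density of a locally finite set $P\subset\reals^n$ is the upper
limit of the number of its points per unit volume in large balls centered at
the origin.

\begin{theorem}\label{thm:euc}
Let $c>1/\pi$. There is $\sigma>0$ such that, for large $n$, every locally
finite set $P\subset\reals^n$ of upper density at least $1$ determines at
least $\sigma n$ distinct distances smaller than $c\sqrt n$.
\end{theorem}

\begin{proof}
By (S3) we can fix $s$ close to $1$ and $R$ such that
\[
   R_S(s)<R<R_1:=\log\bigl(c\sqrt{\pi e/(1-s)}\bigr).
\]
A ball of radius $\varrho=c\sqrt{n/(2-2s)}$ has volume $e^{R_1n+o(n)}$. More
than half of this volume lies in the shell
$(1-1/n)\varrho\le\|x\|\le\varrho$. By averaging, some translate of the shell
contains at least $e^{R_1n+o(n)}$ points of $P$. After translating and
dividing by $\varrho$, these points form a code $C$ in
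$X=\{x:1-1/n\le\|x\|\le1\}$.

Take the certificate from (S1), and attach to $x\in X$ the projection that
belongs to $\hat x=x/\|x\|$. On any finite multiset, the mean of
$(\hat x,\hat y)$ with the weights $\tr\Pi_{\hat x}\Pi_{\hat y}$ is at least
$s'$. Also
\[
  \|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\|\hat x-\hat y\|^2
     \le n^{-2}+2-2(\hat x,\hat y).
\]
By Jensen's inequality, the mean of $g=e^{-\|x-y\|^2}$ is at least
$\exp(2s'-2-n^{-2})$. So for large $n$ the set $X$ has a
$(\lambda,e^{Rn})$-certificate with a fixed $\lambda>t:=e^{2s-2}$.

Apply Theorem \ref{thm:main} to $C$. The inequality $g>t$ means that the
corresponding points of $P$ are at distance less than
$\varrho\sqrt{2-2s}=c\sqrt n$.
\end{proof}

Since $\rho_n^2\sim n/(2\pi e)$, we have $n/\pi^2\sim(2e/\pi)\rho_n^2$, which
is the constant mentioned in the introduction. The lattice $\mathbb Z^n$ shows
that the order $n$ is again best possible.

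\medskip
Thus, on the exponential scale, a spectral bound on the smallest distance also
bounds the $j$th smallest distance for all $j=o(n)$. For $k$ proportional to
$n$, inequality \eqref{eq:q} holds in $H_n$ and $S^{n-1}$ on a positive
proportion of the spectrum at its top, and on the sphere it can fail near the
bottom. We have not determined where it ceases to hold.

\end{document}
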